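# Factorial Worst-Case Cost of Physical State Reconstruction for Linear Systems with Polynomial Overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case limits are established for adaptive observers that reconstruct the physical state of a single-input single-output linear system of order $n$. The system matrices, including the output one, are polynomials of degree at most $d$ in parameters that are rational functions of the transfer function coefficients. First, for $d\ge2$ the worst-case degree of the regression for the similarity matrix is shown to be $(n!)^2d^{2n}$, up to a polynomial factor. For affine systems without zeros it is $n!$, up to such a factor. Second, a stable system with small rational coefficients is constructed, which may be chosen affine. Under a suitable input, $O(n^2)$ bits of output accuracy suffice to estimate its virtual (canonical) state, while every observer of its physical state needs $(nd)^{\Omega(n)}$ bits. This bound is optimal up to the constant in the exponent.

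## I. Introduction

Classical adaptive observers [1], [2] and their finite excitation versions [3] estimate the virtual state $\xi$ of the observer canonical form, together with the vector $\psi$ of transfer function coefficients. The physical state is $x=T_I\xi$, where the matrix $T_I$ depends on the unknown parameters $\theta$. Calculating $T_I$ from current estimates may lead to singularities.

Glushchenko and Lastochkin avoid this difficulty in [4], [5] by the technique of [6]. The observer of [5] starts from a regression $\mathcal Y=\Delta\eta$, $\eta=\mathrm{col}\{\psi,\xi(0)\}$, with a scalar regressor $\Delta$. Heterogeneous mappings convert it, without division, into a regression for $T_I$. Exponential convergence of the physical state estimate then follows from finite excitation. The method has been extended to systems with disturbances [7], [8]. Existence questions for such regressions and observers are also studied in [9], [10].

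The convergence theorem of [5] leaves two questions open:

- **Q1.** How high must the degree of the heterogeneous mappings be, if they are chosen in the best way?
- **Q2.** Can a better observer make the physical state about as easy to reconstruct as the virtual one, under the same hypotheses?

This study answers both in the worst case. Its contributions are as follows.

- **F1.** The largest necessary degree is determined up to a factor polynomial in $n$ and $d$. This is done for every $d\ge2$, and for $d=1$ when the system has no zeros.
- **F2.** The answer to Q2 is negative, even for affine systems with a unimodular similarity matrix. The lower bound applies to all observers under measurement noise, and to Lipschitz observers without noise. As in [5], the output matrix may be unknown.
- **F3.** A singularity-free estimate shows that the accuracy requirement in F2 has the correct order, $(nd)^{\Theta(n)}$ bits.

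The closest lower bounds in identification, such as [11], [12], show that the sample complexity can be exponential in $n$, which corresponds to polynomially many bits of accuracy. Here the number of bits is itself superexponential, and the loss occurs in the passage from $\xi$ to $x$.

Several classical ideas are used. Degree bounds for inverses of polynomial automorphisms are discussed in [13], and the Bézout number $n!$ is known as a count of solutions of inverse eigenvalue problems [14]. Newton and Thiele interpolation are standard [15]. Chains of powers are the usual source of positive polynomials with very small minima [16]. The new step is to realize these mechanisms with only $n$ states, and with a unique, rational inverse. A direct realization spends about $m$ states on each $m$-th power and gives only exponential growth. In the systems below, all the powers share the same states.

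**Definition 1.** *The degree of a rational function is the larger of the total degrees of its numerator and denominator in lowest terms.*

**Definition 2.** *A regressor $\varphi$ is finitely exciting over $[0,t_e]$ with level $\alpha>0$ if $\int_0^{t_e}\varphi\varphi^{\mathrm T}dt\ge\alpha I$.*

Norms are Euclidean (Frobenius for matrices), and all constants in $O(\cdot)$ are absolute. The notation $\lambda=s+1$ and $D=d/dt+1$ is used throughout.

## II. Problem Statement

The following systems of order $n\ge2$ are considered:

$$\dot x=A(\theta)x+B(\theta)u,\qquad y=C^{\mathrm T}(\theta)x,\qquad\theta\in\Theta,\tag{1}$$

where $\Theta\subset\mathbb R^{n_\theta}$ is a compact box with nonempty interior. Only the scalars $u$ and $y$ are measured.

**Assumption 1.** *The entries of $A,B,C$ are known polynomials of degree at most $d\ge1$, and (1) is observable for all $\theta\in\Theta$.*

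The transfer function is $b/a$, where

$$a=s^n-\sum_{k=1}^n\psi_{a,k}s^{n-k},\qquad b=\sum_{k=1}^n\psi_{b,k}s^{n-k},\qquad\psi=\mathrm{col}\{\psi_a,\psi_b\}.$$

The virtual state is $\xi=Tx$, and $T_I=T^{-1}$. The rows of $T$ satisfy

$$T_1=C^{\mathrm T},\qquad T_{k+1}=T_kA-\psi_{a,k}C^{\mathrm T},\qquad\psi_{b,k}=T_kB.\tag{2}$$

**Hypothesis 1.** *There are a matrix $\mathcal L_{ab}\in\mathbb R^{n_\theta\times2n}$, a polynomial vector $\mathcal S$ and a scalar polynomial $\mathcal G$ such that, for $\psi_{ab}=\mathcal L_{ab}\psi(\theta)$ and all $\theta\in\Theta$,*

$$\mathcal G(\psi_{ab})\theta=\mathcal S(\psi_{ab}),\qquad\mathcal G(\psi_{ab})\ne0.\tag{3}$$

A system that meets Assumption 1 and Hypothesis 1 is called *admissible*. These are the structural conditions of [5] with polynomial mappings. Indeed, differentiation of (3) gives $\det\nabla_\theta\psi_{ab}\ne0$, and in particular $n_\theta\le2n$. The second hypothesis of [5] follows from $(\det T)T_I=\operatorname{adj}T$. The heterogeneous mappings are obtained by homogenization, as in the example of [5].

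The *regression degree* $\ell$ is the least integer such that every entry of $T_I(\theta)$ is a ratio of two polynomials in $\psi(\theta)$ of degree at most $\ell$, with a denominator that is not identically zero on $\Theta$. All of $\psi$ may be used here, so $\ell$ does not depend on any design choice.

The goal is to find the worst-case values of $\ell$ and of the measurement accuracy needed to reconstruct $x$.

## III. Main Result

The regression degree limits every design of the type used in [5]. Let $\mathcal M$ and $\mathcal N$ be scalar and matrix polynomials in $(\Delta,\mathcal Y)$ such that $\mathcal N=\mathcal MT_I$ whenever $\mathcal Y=\Delta\eta$. For fixed $\xi(0)$, their coefficients at $\Delta^j$ have degree at most $j$ in $\psi$. By the definition of $\ell$, those of $\mathcal M$ vanish on $\Theta$ for $j<\ell$. Hence the gradient law with a constant gain $\gamma$ has the rate

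$$\gamma\mathcal M^2\le\mathrm{const}\cdot\Delta^{2\ell}\quad\text{as }\Delta\to0.\tag{4}$$

**Theorem 1.** *Let $n\ge5$.*

*(a) Every admissible system satisfies $\ell\le\frac n2\,((n+1)!)^2d^{2n}$.*

*(b) For every $d\ge2$ there is a controllable admissible system with $\ell\ge((n-5)!)^2d^{2n-10}$.*

*(c) Among admissible systems with $d=1$ and $b$ independent of $s$, the largest $\ell$ lies between $n!/2$ and $(n+3)!/2$.*

*The proof is given in Appendix A.*

The bounds (a) and (b) differ by a factor of at most $(n+1)^{13}d^{10}$.

The effect (4) can be compensated by normalizing the gain, as suggested in [5, Remark 1]. The next result gives an obstruction that no normalization removes.

Let $A_K$ be the observer companion matrix with characteristic polynomial $\lambda^n$, and write $A_K=A_0-KC_0^{\mathrm T}$, where $A_0$ is the upper shift matrix and $C_0=\mathrm{col}\{1,0,\dots,0\}$. The parametrization of [3], [5] is

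$$\begin{gathered}\dot z=A_Kz+Ky,\qquad\dot H^{\mathrm T}=A_KH^{\mathrm T}+[\,yI\;\;uI\;\;0\,],\\ \xi=z+H^{\mathrm T}\eta,\qquad y-C_0^{\mathrm T}z=\varphi^{\mathrm T}\eta,\qquad\varphi=HC_0,\end{gathered}\tag{5}$$

with $z(0)=0$ and $H^{\mathrm T}(0)=[\,0\;\;0\;\;I\,]$. Let $u_*$ be the step response of $\lambda^{-(n-1)}$, so that $0\le u_*\le1$.

**Theorem 2.** *Let $n\ge31$, $d\ge1$ and*

$$q=\lfloor(n-1)/15\rfloor,\qquad\omega=(dq)^{q-1},\qquad\delta=4^{-\omega}.$$

*There is an admissible system on $\Theta=[-1,1]^{n_\theta}$, whose polynomial coefficients are integer multiples of $(100n)^{-2}$ of modulus at most 2, with the following properties.*

*(a) For all $\theta\in\Theta$ the system is Hurwitz and controllable, $\det T=1$, and $\|T\|,\|T_I\|\le2^{O(n^2)}$. For $x(0)=0$ and $u=u_*$, the regressor $\varphi$ is finitely exciting with $t_e=O(n^2)$ and $\alpha\ge2^{-O(n^2)}$.*

*(b) There are $\theta^\pm\in\Theta$ such that, for $x(0)=0$, every input with $|u|\le1$ and all $t\ge0$,*

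$$|y^+-y^-|\le\delta,\qquad|x_1^\pm|\le3,\qquad|x_1^+-x_1^-|\ge2|\dot y^++y^+|-2\delta.\tag{6}$$

*For $u=u_*$ it holds that $|x_1^+-x_1^-|\ge1$ for all $t\ge10n$.*

**Corollary.** *Consider this system with $x(0)=0$ and $u=u_*$.*

*(i) If $y$ is measured with an error of at most $\nu\le2^{-c_1n^2}$, where $c_1$ is an absolute constant, then $\psi$ and $\xi(t)$, $t\ge t_e$, can be estimated with an error of at most $2^{O(n^2)}\nu$.*

*(ii) If output errors of size $\delta$ are allowed, then the worst-case physical state error of every observer is at least $1/2$ at each $t\ge10n$.*

*(iii) Let the measurements be exact. Consider an observer of any order,*

$$\dot\zeta=f_1(t,\zeta,u,y),\qquad\hat x=f_2(t,\zeta,u,y),\qquad\zeta(0)=\zeta_0,$$

*where $f_1$ and $f_2$ have Lipschitz constants $L$ and $M$ in $(\zeta,y)$ for the norm $\|\zeta\|+|y|$. If at some $t\ge10n$ its error is at most $1/4$ for all $\theta\in\Theta$, then*

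$$Lt+\ln M\ge\omega=(nd)^{\Omega(n)}.$$

*The proofs of Theorem 2 and its corollary are given in Appendix B.*

By (6), no other bounded input separates the outputs of the two plants any further than $\delta$. The last theorem shows that the required number of bits cannot be of a higher order.

**Theorem 3.** *Let (1) be admissible on $\Theta=[-1,1]^{n_\theta}$. Let its polynomial coefficients be fractions whose numerators and common denominator are integers of modulus at most $2^\tau$, $\tau\ge1$. Then there is a bounded, globally Lipschitz map $\mathcal F$ such that, for arbitrary estimates $\hat\psi$ and $\hat\xi$, the estimate $\hat x=\mathcal F(\hat\psi)\hat\xi$ satisfies*

$$\|\hat x-x\|\le2^{\tau(nd)^{O(n)}}\left(\|\hat\xi-\xi\|+\|\xi\|\,\|\hat\psi-\psi\|\right).\tag{7}$$

*The proof is given in Appendix C.*

In Theorem 2 one has $\tau=O(\log n)$. Thus, for coefficients of this size, passing from the virtual state to the physical one costs $(nd)^{\Theta(n)}$ bits in the worst case.

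**Remark 1.** *The constants in the exponents of Theorems 2 and 3 are not matched. For affine systems with zeros, Theorem 1 only places the worst-case degree between $n!$ and $(n!)^2$, up to polynomial factors. No claim is made about typical physical models.*

## IV. Numerical Examples

The values below are obtained by direct calculation.

*Example 1.* The lower bound in Theorem 1(c) comes from the affine chain

$$\dot x_i=\theta_ix_i+x_{i+1}-\theta_{i-1}y\quad(1\le i\le n),\qquad x_{n+1}:=\theta_nu,\qquad y=x_1,\tag{8}$$

with parameters $\theta_0,\dots,\theta_n$ and $\theta_n\ne0$. Each parameter occurs in at most two places, yet $\ell\ge360$ for $n=6$.

The determinant $\Delta$ of [5] is homogeneous of degree $4n$ in the amplitude of $(u,y)$. Suppose that $\mathcal M$ is homogeneous, as in [5]. Then, for $n=6$, a 1% decrease of the amplitude multiplies the rate (4) by at most $0.99^{17280}<10^{-75}$.

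*Example 2.* The mechanism of Theorem 2 is visible at low order if nonlinear entries are allowed. Let $\theta_1,\dots,\theta_5,\beta\in[-1,1]$ and

$$g=\sum_{i=0}^5(\theta_{i+1}-\theta_i^2)^2,\qquad\theta_0=\tfrac12,\quad\theta_6=0.$$

Realize

$$\frac{1+(\theta_4\lambda^2+\theta_5\lambda)/8+\beta g/64}{\lambda^3+(\theta_1\lambda^2+\theta_2\lambda+\theta_3)/8}$$

in the observer canonical form and append the output stage (A1) below. Since $g>0$, this fifth-order system is admissible. At $\theta_i=2^{-2^i}$, $1\le i\le5$, changing $\beta$ from 0 to 1 changes one transfer function coefficient by $2^{-134}$, and an entry of $T_I$ by 1.

## V. Conclusion

Under the hypotheses of [5], the regression for the similarity matrix was shown to require a factorial degree in the worst case. The degree was found up to polynomial factors for $d\ge2$ and for affine systems without zeros. Under the same hypotheses, reconstruction of the physical state may require $(nd)^{\Theta(n)}$ bits of accuracy when the virtual state requires only $O(n^2)$. Guarantees that scale polynomially with the order therefore need further structural assumptions. The two gaps noted in Remark 1 remain open.

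## Appendix

The following output stage places a chosen parameter $\beta$ into $T_I$.

**Lemma.** *Let a system of order $N=n-2$ have output $w_1$ and strictly proper transfer function $b/a_0$. Append the equations*

$$Dx_1=x_2+\beta w_1,\qquad Dx_2=w_1,\qquad y=x_1-\beta x_2.\tag{A1}$$

*The new transfer function is $b/(\lambda^2a_0)$, and $x_2=Dy$. If the new system is observable, then $(T_I)_{12}=\beta$.*

*Proof.* Equations (A1) give $Dy=x_2$ and $D^2y=w_1$. Hence $\psi_{b,1}=0$, $\xi_1=y$ and $\xi_2=\dot y-\psi_{a,1}y$. It follows that $x_1=(1+\beta+\beta\psi_{a,1})\xi_1+\beta\xi_2$. ∎

### A. Proof of Theorem 1

**Upper bounds.** By (2), the degrees in $\theta$ of $\psi_{a,k}$, $T_k$ and $\psi_{b,k}$ are at most $kd$, $kd$ and $(k+1)d$, respectively. So $\det T$ and $\operatorname{adj}T$ have degree at most $dn(n+1)/2$.

By (3), the map $\theta\mapsto\psi_{ab}$ is an isomorphism between Zariski open subsets of $\mathbb C^{n_\theta}$. Regard a nonconstant entry $F=(T_I)_{ij}$ as a rational function of $\psi_{ab}$. Its degree is the number of solutions of $F=c$ on a generic line, for generic $c$. These solutions avoid the finitely many points of the line that lie outside the open subset. They therefore give distinct isolated solutions $\theta$ of a system formed by

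$$(\operatorname{adj}T)_{ij}=c\det T$$

and $n_\theta-1$ independent affine equations in $\psi(\theta)$.

Order the coordinates of $\psi$ by decreasing degree bound, and reduce the affine equations to echelon form. Their degrees in $\theta$ are then bounded by the members at distinct positions of the list

$$d,2d,\dots,nd;\qquad2d,3d,\dots,(n+1)d.$$

At least one position is unused. The number of isolated solutions of a square polynomial system is at most the product of the degrees (Bézout's inequality [17]). Hence

$$\deg F\le\tfrac12dn(n+1)\cdot n!\,(n+1)!\,d^{2n-1},$$

which proves (a).

In case (c) only $\psi_a$ and $\psi_{b,n}$ can be nonzero. The same argument gives $\deg F\le\frac12n(n+1)(n+1)!\le(n+3)!/2$.

**Lower bound in (c).** The system (8) is observable, because $A$ is lower Hessenberg with unit superdiagonal. Put $\pi_i=\prod_{j>i}(s-\theta_j)$. Multiplying the $i$-th equation by $\pi_i$ and summing gives

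$$a=\pi_0+\sum_{i=1}^n\theta_{i-1}\pi_i,\qquad b=\theta_n.$$

This is the Newton expansion of $a$ at the nodes $\theta_n,\dots,\theta_1$. So $\theta_{i-1}$ is the divided difference of $a$ at $\theta_i,\dots,\theta_n$:

$$\theta_n=\psi_{b,n},\qquad\theta_{i-1}=\sigma_i-\sum_{k=1}^i\psi_{a,k}\sigma_{i-k}.\tag{A2}$$

Here $\sigma_j$ is the sum of all monomials of degree $j$ in $\theta_i,\dots,\theta_n$. Thus $\theta\mapsto(\psi_a,\psi_{b,n})$ has a polynomial inverse, and (8) is admissible.

Let $\ell_i$ be the degree of $\theta_i$ in these coordinates. Then $\ell_n=1$, and $\ell_{n-1}=n$ since $\theta_{n-1}=a(\psi_{b,n})$. For $2\le i<n$, induction shows that $\ell_i>\ell_{i+1}>\dots>\ell_n$. The term $\theta_i^i$ then has a strictly higher degree than every other term in (A2), so $\ell_{i-1}=i\ell_i$. Consequently $\ell_i=n!/i!$ for $i\ge1$.

Finally, (2) gives $x_2=(\theta_2+\dots+\theta_n)\xi_1+\xi_2$. Hence $(T_I)_{21}$ is a polynomial of degree $n!/2$ in the independent coordinates $(\psi_a,\psi_{b,n})$.

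**Lower bound in (b).** The idea is to use Thiele interpolation, in which every node is determined by the preceding coefficient.

*Step 1: the system.* Let $N=n-2$. Take parameters $\theta_1,\dots,\theta_{2N}$ and nodes

$$z_1=0,\qquad z_k=\theta_{k-1}^d-1\quad(k\ge2).$$

With $w_{N+1}=0$, consider for $1\le i\le N$ the equations

$$(D-z_{2i-1})w_i=\theta_{2i}U_i+(D-z_{2i})w_{i+1},\qquad U_i=u-\sum_{j\le i}\theta_{2j-1}w_j.\tag{A3}$$

Summing equations $i,\dots,N$ gives an explicit equation for $\dot w_i$. Its coefficients have degree at most $\max\{d,2\}=d$.

Define polynomials in $\lambda$ by

$$K_{2N+2}=0,\qquad K_{2N+1}=1,\qquad K_k=\theta_kK_{k+1}+(\lambda-z_k)K_{k+2}.\tag{A4}$$

Then $K_1$ is monic of degree $N$, and $\deg K_2<N$. Put $P_i=\prod_{j\le i}(\lambda-z_{2j-1})$. The transformed equations (A3) are solved by

$$u=K_1,\qquad w_i=P_{i-1}K_{2i},\qquad U_i=P_iK_{2i+1}.$$

So the transfer function from $u$ to $w_1$ is $K_2/K_1$. Append (A1) with $\beta=\theta_{2N-5}$.

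*Step 2: admissibility.* At $\theta^*=(1,\dots,1)$ all nodes vanish, and $K_k(0)=1$ for $k\le2N+1$. A common nonzero root of $K_1$ and $K_2$ would, by (A4), be a root of $K_{2N+1}=1$. Hence $K_2$ and $\lambda^2K_1$ are coprime, and the system is minimal near $\theta^*$.

The parameters are recovered successively from $K_1,K_2$ by

$$\theta_k=\frac{K_k(z_k)}{K_{k+1}(z_k)},\qquad K_{k+2}=\frac{K_k-\theta_kK_{k+1}}{\lambda-z_k}.$$

The second operation is polynomial division by a monic factor, and the denominators in the first equal 1 at $\theta^*$. So $\theta$ is a rational function of the $2N$ free coefficients of $K_1,K_2$, regular at the image of $\theta^*$. On a small box around $\theta^*$ the system is admissible, and these coefficients fill a neighborhood in $\mathbb R^{2N}$.

*Step 3: the degree.* Restrict the inverse map to the line

$$(K_1,K_2)=(K_1^*+\mu K_2^*,\;K_2^*),$$

where stars denote values at $\theta^*$. Restriction does not increase degrees. Let $\ell_k$ be the degree of $\theta_k(\mu)$. Since $\theta_1=1+\mu$, we have $\ell_1=1$.

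By (A4), $K_1/K_2$ is a continued fraction that terminates at $\theta_k$ when $\lambda=z_k$. Subtracting $\theta_1$ gives, for $k\ge2$,

$$\frac{K_1^*(z_k)}{K_2^*(z_k)}-1=\cfrac{z_k}{\theta_2+\cfrac{z_k-z_2}{\theta_3+\cdots+\cfrac{z_k-z_{k-1}}{\theta_k}}}.\tag{A5}$$

The left side is a fixed rational function of degree $N$ composed with $z_k(\mu)$. Its degree is exactly $Nd\ell_{k-1}$.

Write the right side as a single fraction. Its numerator and denominator have degree at most $\lfloor k/2\rfloor$ in $z_k$, and at most one in each of $\theta_2,\dots,\theta_k,z_2,\dots,z_{k-1}$. The denominator equals 1 at $\mu=0$. Clearing the denominators of these arguments shows that the degree in $\mu$ is at most

$$\lfloor k/2\rfloor d\ell_{k-1}+\sum_{j=2}^k\ell_j+d\sum_{j=1}^{k-2}\ell_j.$$

Therefore

$$\ell_k\ge(N-\lfloor k/2\rfloor)d\ell_{k-1}-\ell_{k-1}-(d+1)\sum_{j\le k-2}\ell_j.$$

Suppose that the degrees have at least doubled at each earlier step. Then the last sum is at most $\ell_{k-1}$. Since $d+2\le2d$,

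$$\ell_k\ge(N-2-\lfloor k/2\rfloor)\,d\,\ell_{k-1}.$$

For $k\le2N-5$ the factor is at least 2, so the induction continues. Multiplying over $k=2,\dots,2N-5$ gives

$$\ell_{2N-5}\ge((N-3)!)^2d^{2N-6}.$$

By the Lemma, $\theta_{2N-5}$ is an entry of $T_I$. This proves (b). ∎

### B. Proof of Theorem 2 and Corollary

The parameter $\beta$ will act on the transfer function in a way that other parameters can cancel, except for one term $\beta g$. The polynomial $g$ is positive but has a very small minimum.

*Step 1: the polynomial $g$.* Put $N=n-2$, $\varepsilon=1/(100n)$, $\theta_0=1$ and $\theta_q=0$. For parameters $\theta_1,\dots,\theta_{q-1}$ define

$$g=\sum_{i=0}^{q-1}\left(\varepsilon\theta_{i+1}-(\varepsilon\theta_i^d)^q\right)^2.$$

If all squares vanished, then $\theta_0\ne0$ would force $\theta_q\ne0$. So $g>0$ everywhere. At the point

$$\theta_{i+1}=\varepsilon^{q-1}\theta_i^{dq}\qquad(0\le i\le q-2)\tag{A6}$$

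only the last square remains, and $0<\theta_{q-1}\le\varepsilon^{(dq)^{q-2}}$. There $g\le\varepsilon^{2\omega}\le\delta$.

Expand the squares as

$$g=\sum_{k=1}^{3q}c_kv_k^{e_k}v_k',$$

where each $i$ contributes the following three quadruples $(c,e,v,v')$:

$$(1,\,1,\,\varepsilon\theta_{i+1},\,\varepsilon\theta_{i+1}),\qquad(-2,\,q,\,\varepsilon\theta_i^d,\,\varepsilon\theta_{i+1}),\qquad(1,\,2q-1,\,\varepsilon\theta_i^d,\,\varepsilon\theta_i^d).$$

Order the terms so that $e_k$ is nondecreasing, and put $e_0=v_0=v_0'=0$. Define

$$\rho_k=\lambda^{e_k}\,\frac{\lambda-v_k+v_k'}{\lambda-v_k}.$$

The coefficient of $\lambda^{-1}$ in the expansion of $\rho_k$ at infinity is $v_k^{e_k}v_k'$. Moreover, $\rho_0=1$ and

$$\frac{\rho_k}{\rho_{k-1}}=\frac{\lambda^{e_k-e_{k-1}}(\lambda-v_{k-1})(\lambda-v_k+v_k')}{(\lambda-v_{k-1}+v_{k-1}')(\lambda-v_k)}.\tag{A7}$$

The factors $\lambda^{e_k-e_{k-1}}$ have total degree only $2q-1$. This is what allows all the powers to share states.

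*Step 2: nodes and a basis.* Put $h=8q$ and define nodes $r_1,\dots,r_N$ as follows, without cancelling any factors in (A7).

- The nodes $r_1,\dots,r_{h-1}$ are the $8q-1$ roots of the numerators, listed for $k=1,\dots,3q$ in turn.
- The nodes $r_{h+1},\dots,r_{14q}$ are the $6q$ roots of the denominators, listed in the same way.
- The node $r_h$ and the last $N-14q\ge q-1$ nodes are zero.

Each node is a polynomial of degree at most $d$, of modulus at most $2\varepsilon$ on the cube. For $i\le h\le j$ set

$$L_i=\prod_{k<i}(\lambda-r_k),\qquad R_j=\prod_{k>j}(\lambda-r_k).$$

With $i_k=1+e_k+2k$ and $j_k=h+2k$, equation (A7) gives $\rho_k=L_{i_k}R_{j_k}/R_h$.

Denote the polynomials

$$R_N,\;R_{N-1},\;\dots,\;R_h,\;L_2R_h,\;\dots,\;L_hR_h$$

by $E_0,\dots,E_{N-1}$. Each $E_k$ is monic of degree $k$ and has the form $L_iR_j$. Hence there is an expansion

$$\Gamma:=\sum_{k=1}^{3q}c_kL_{i_k}R_{j_k}=\sum_{k=0}^{N-1}\gamma_kE_k,$$

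in which the $\gamma_k$ are polynomials in $\theta_1,\dots,\theta_{q-1}$.

Put $k_*=N-h-1$. The coefficient of $\lambda^{-1}$ in $E_k/R_h$ is 1 for $k=k_*$. It is zero for the other $k$: the ratio decays faster for $k<k_*$, and is a polynomial for $k>k_*$. Comparing these coefficients in $\Gamma/R_h$ yields

$$\gamma_{k_*}=g.\tag{A8}$$

*Step 3: the system.* Introduce further parameters $\beta$ and $m_k$, where $0\le k<N$ and $k\ne k_*$. The total number of parameters is $n_\theta=N+q-1$. Consider

$$Dw_j=r_jw_j+w_{j+1}-\sum_{i\le h}F_{ji}w_i+B_ju,\qquad1\le j\le N,\quad w_{N+1}=0.\tag{A9}$$

Here $B_N=1$ and $B_{N-i}=\varepsilon\theta_i$ for $1\le i<q$, while the other $B_j$ are zero. The matrix $F$ is formed from zero by adding:

- $\varepsilon m_k$ at the position $(j,i)$ for which $E_k$ was defined as $L_iR_j$, for each $k\ne k_*$;
- $\varepsilon^2c_k\beta$ at the position $(j_k,i_k)$, for $1\le k\le3q$.

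Append (A1). All entries have degree at most $d$, and their coefficients have the stated form.

The first $h-1$ equations contain neither $F$ nor $B$, so $w_i=L_i(D)w_1$ for $i\le h$. Multiply equation $j$ by $R_j(D)$ and sum over $j\ge h$. The sum telescopes to $a_0(D)w_1=b(D)u$, where, by (A8),

$$\begin{gathered}b=1+\varepsilon\sum_{i=1}^{q-1}\theta_i\lambda^i,\\ a_0=\lambda L_hR_h+\sum_{k\ne k_*}(\varepsilon m_k+\varepsilon^2\beta\gamma_k)E_k+\varepsilon^2\beta gE_{k_*}.\end{gathered}\tag{A10}$$

The change of coordinates from $(x_1,x_2,w)$ to $(y,x_2,w)$ has determinant 1. In the new coordinates $A$ is lower Hessenberg with unit superdiagonal, so (2) is unit lower triangular. The system is therefore observable, $\det T=1$, and $a=\lambda^2a_0$.

The coefficients of $b$ determine $\theta_1,\dots,\theta_{q-1}$ linearly. Expanding $a_0-\lambda L_hR_h$ in the monic basis $E_k$ then gives $\beta g$ as a polynomial in $\psi$. It gives $\beta$ and all $m_k$ as rational functions with denominator $g>0$. This uses exactly $N+q-1$ coordinates on the affine subspace that contains $\psi(\Theta)$. So Hypothesis 1 holds.

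*Step 4: uniform bounds.* For a polynomial $P$ in $\lambda$, let $|P|_1$ be the sum of the moduli of its coefficients. A product $P$ of at most $N$ factors $\lambda-r_j$ satisfies

$$|P-\lambda^{\deg P}|_1\le(1+2\varepsilon)^N-1\le0.03.$$

Since $\sum|c_k|=4q$, it follows that $|\Gamma|_1\le4.12q$ and $\sum|\gamma_k|\le|\Gamma|_1/0.97\le n$. Also, on $\Theta$,

$$|a_0-\lambda^N|_1\le0.03+1.03(N\varepsilon+4q\varepsilon^2)\le0.05,\qquad|b-1|_1\le0.01.\tag{A11}$$

All roots of $a$ thus lie in $|s+1|<1$, where $|b|\ge0.99$. The system is Hurwitz and minimal, and the resultant satisfies $|\mathrm{Res}(a,b)|\ge2^{-n}$.

The absolute row sums of $A$ are $O(1)$, so (2) gives $\|T\|\le2^{O(n)}$. Cramer's rule then gives $\|T_I\|\le2^{O(n^2)}$.

The filter $1/\lambda$ has $L_\infty$ gain 1. By (A11) and a Neumann series,

$$\text{the }L_\infty\text{ gain of }P/a_0\text{ is at most }|P|_1/0.95\quad\text{if }\deg P\le N.\tag{A12}$$

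*Step 5: the two plants.* Choose $\theta_1,\dots,\theta_{q-1}$ by (A6), and take

$$\beta^\pm=\pm1,\qquad m_k^\pm=\mp\varepsilon\gamma_k.$$

Both points lie in $\Theta$. By (A10), they have the same $b$, and $a_0^+-a_0^-=2\varepsilon^2gE_{k_*}$. By (A12), the gain of

$$\frac b{a_0^+}-\frac b{a_0^-}=-2\varepsilon^2g\,\frac b{a_0^+}\,\frac{E_{k_*}}{a_0^-}$$

is at most $3\varepsilon^2g\le\delta$. So each of $w_1$, $x_2$ and $y$ differs between the two plants by at most $\delta$. Each is also bounded by $1.01/0.95$. Since $x_1^\pm=y^\pm\pm x_2^\pm$ and $x_2=Dy$, the bounds (6) follow.

Next, the gain of

$$\frac b{a_0}-\lambda^{-N}=\frac{b-1}{a_0}+\lambda^{-N}\,\frac{\lambda^N-a_0}{a_0}$$

is less than $0.1$. For $u=u_*$, the signal $x_2$ is therefore within $0.1$ of the step response of $\lambda^{-(2n-2)}$. This response is the distribution function of a sum of $2n-2$ independent unit exponential variables. By Markov's inequality it is at least $0.8$ for $t\ge10n$. Hence $|x_1^+-x_1^-|\ge1.4-2\delta\ge1$, which completes (b).

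*Step 6: excitation.* Take a unit vector $p=\mathrm{col}\{p_a,p_b,p_0\}\in\mathbb R^{3n}$, and identify each block with a polynomial in $s$ of degree less than $n$. For $u=u_*$ and $x(0)=0$, equations (5) show that $f=\varphi^{\mathrm T}p$ has the Laplace transform

$$\hat f=\frac Q{s\lambda^{2n-1}a},\qquad Q=p_ab+p_ba+p_0\,s\lambda^{n-1}a.$$

The linear map $p\mapsto Q$ has a block triangular $3n\times3n$ matrix. Its entries are at most $2^{O(n)}$, and its determinant is $\pm\mathrm{Res}(a,b)$. By Cramer's rule, the coefficient vector of $Q$ has norm at least $2^{-O(n^2)}$. Lagrange interpolation at $3n$ equidistant points then gives $|\hat f(s)|\ge2^{-O(n^2)}$ for some $s\in[1,2]$.

Expansion of $p_a,p_b,p_0$ in powers of $\lambda$, together with $|u|,|y|\le2$, gives $|f(t)|\le2^{O(n)}$. For a suitable $t_e=O(n^2)$, the tail of the Laplace integral beyond $t_e$ is thus less than half of the lower bound. The Cauchy–Schwarz inequality yields $\int_0^{t_e}f^2dt\ge2^{-O(n^2)}$. This completes (a). ∎

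**Proof of Corollary.**

(i) An output error of size $\nu$ changes $z$, $H$ and $\varphi$ by at most $2^{O(n)}\nu$. These signals and $\eta$ are bounded by $2^{O(n)}$. For large $c_1$, the perturbed Gramian on $[0,t_e]$ is therefore at least $\alpha I/2$. The least squares estimate of $\eta$ in (5) has an error of at most $2^{O(n^2)}\nu$. The same holds for $\hat\xi=z+H^{\mathrm T}\hat\eta$.

(ii) The plant $\theta^-$ with output error $y^+-y^-$ produces the same data as the plant $\theta^+$ without error. Their states are at distance at least 1.

(iii) By Gronwall's inequality, the estimates for the two plants differ by at most $M\delta e^{Lt}$. They must differ by at least $1/2$. Hence $Lt+\ln M\ge\omega\ln4-\ln2\ge\omega$, because $\omega\ge2$. ∎

### C. Proof of Theorem 3

The following case of effective quantifier elimination is used [18, Theorem 14.16]. Let a subset of $\mathbb R$ be defined by a formula with one block of $k$ quantified variables, and with integer polynomials of degree at most $e\ge2$ and coefficient bit size at most $\tau'$. Then it has a quantifier-free description by integer polynomials of coefficient bit size at most $\tau'e^{O(k)}$.

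Every boundary point of such a set is a root of one of the nonzero polynomials in this description. By Cauchy's root bound, its modulus is at most $2^{\tau'e^{O(k)}}$.

By (3) and observability, $T_I$ is a smooth function of $\psi$ near the compact set $\psi(\Theta)$. It therefore has a finite least Lipschitz constant $\kappa$ on that set. If $\kappa>0$, then $\kappa^2$ is a boundary point of

$$\left\{c:\ \exists\,\theta,\theta'\in\Theta,\quad\|T_I(\theta)-T_I(\theta')\|^2>c\,\|\psi(\theta)-\psi(\theta')\|^2\right\}.$$

Multiply the inequality by $(\det T(\theta)\det T(\theta'))^2$ and clear the numerical denominators. The resulting formula has $k\le4n$ and $e=O(n^2d)$. Each entry of $A,B,C$ has at most $(2n+1)^d$ monomials, so (2) gives $\tau'\le\tau(nd)^{O(1)}$. It follows that

$$\kappa\le2^{\tau(nd)^{O(n)}}.$$

The same argument, applied to $\{c:\exists\,\theta\in\Theta,\ \|T_I(\theta)\|^2>c\}$, gives this bound for $\kappa_0=\max_\Theta\|T_I\|$.

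Define $\mathcal F$ by McShane's formula [19], followed by saturation to $[-\kappa_0,\kappa_0]$:

$$\mathcal F_{ij}(\hat\psi)=\operatorname{sat}\ \min_{\theta\in\Theta}\left\{(T_I)_{ij}(\theta)+\kappa\|\hat\psi-\psi(\theta)\|\right\}.$$

Then $\mathcal F(\psi(\theta))=T_I(\theta)$, $\|\mathcal F\|\le n\kappa_0$, and $\mathcal F$ has Lipschitz constant at most $n\kappa$. The identity

$$\hat x-x=\mathcal F(\hat\psi)(\hat\xi-\xi)+\left(\mathcal F(\hat\psi)-\mathcal F(\psi)\right)\xi$$

gives (7). ∎

## References

[1] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, pp. 2–8, 1977.

[2] R. Carroll and D. Lindorff, "An adaptive observer for single-input single-output linear systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, pp. 428–435, 1973.

[3] A. Bobtsov, A. Pyrkin, A. Vedyakov, A. Vediakova and S. Aranovskiy, "A modification of generalized parameter-based adaptive observer for linear systems with relaxed excitation conditions," *IFAC-PapersOnLine*, vol. 55, no. 12, pp. 324–329, 2022.

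[4] A. Glushchenko and K. Lastochkin, "Exponentially stable adaptive observation for systems parameterized by unknown physical parameters," arXiv:2212.08405.

[5] A. Glushchenko and K. Lastochkin, "Parameter estimation-based observer for linear systems with polynomial overparametrization," arXiv:2301.07342.

[6] A. Glushchenko and K. Lastochkin, "Monotonous parameter estimation of one class of nonlinearly parameterized regressions without overparameterization," arXiv:2212.12184.

[7] A. Glushchenko and K. Lastochkin, "Parameter estimation-based extended observer for linear systems with polynomial overparameterization," arXiv:2302.13705.

[8] A. Glushchenko and K. Lastochkin, "Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations," arXiv:2308.10289.

[9] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica*, vol. 30, no. 2, pp. 265–276, 1994.

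[10] B. Yi, L. Fang and R. Ortega, "On the solvability of parameter estimation-based observers for nonlinear systems," arXiv:2603.09076.

[11] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *Proc. IEEE Conf. Decision and Control*, 2021.

[12] J. Li, Y. Lu, Y. Mo and J. Chen, "Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection," arXiv:2512.21096.

[13] H. Bass, E. Connell and D. Wright, "The Jacobian conjecture: reduction of degree and formal expansion of the inverse," *Bull. Amer. Math. Soc.*, vol. 7, pp. 287–330, 1982.

[14] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, pp. 15–51, 1977.

[15] J. Stoer and R. Bulirsch, *Introduction to Numerical Analysis*, 3rd ed., Springer, 2002, ch. 2.

[16] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, vol. 23, no. 1, pp. 241–255, 2013.

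[17] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998, sec. 12.3.

[18] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[19] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.
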